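# Error Terms in the Limit Formula for Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-radius of a boundedly supported probability distribution on real $n\times n$ matrices is known to converge to the joint spectral radius of its support. We find the next term of this limit for distributions comparable to a finite mixture of uniform distributions on simplices of matrices that are strictly positive with respect to a proper cone. The relative error is then $(\kappa+o(1))(\log p)/p$, where $\kappa$ is a limit of values of linear programs. If the cone is merely invariant, such a coefficient need not exist. For densities bounded above and below on a convex body, and with no cone assumption, the error lies asymptotically between $(n+1)/2$ and $n^2$ times $(\log p)/p$, and both values occur. Finally we give a version of the limit formula, with an error of optimal order, that is uniform over all distributions with finite $p$th moment.

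## 1. Introduction

The joint spectral radius of a bounded set $\mathcal M\subset\mathbb R^{n\times n}$, due to Rota and Strang [13], is
$$\hat\rho(\mathcal M)=\lim_{k\to\infty}\ \sup_{M_1,\dots,M_k\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$
It governs the stability of a linear system under arbitrary switching. Its counterpart for random switching is the $p$-radius of a probability distribution $\mu$,
$$\rho_{p,\mu}=\lim_{k\to\infty}\bigl(E\|A_k\cdots A_1\|^p\bigr)^{1/(pk)},$$
where $A_1,A_2,\dots$ are independent with law $\mu$.

For the uniform distribution on a set $\mathcal M$ of $J$ matrices one has $\rho_{p,\mu}\le\hat\rho(\mathcal M)\le J^{1/p}\rho_{p,\mu}$. This estimate underlies the approximation scheme of Blondel and Nesterov [3]. Ogura and Martin [11] proved that the resulting formula
$$\hat\rho(\mathcal M)=\lim_{p\to\infty}\rho_{p,\mu},\qquad \mathcal M=\operatorname{supp}\mu, \tag{1}$$
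persists for infinite bounded supports, provided that $\mathcal M$ leaves a proper cone invariant and the singular part of $\mu$ consists of finitely many atoms. Guivarc'h and Le Page [5] had treated invertible matrices under a strong irreducibility condition. Morris [9, Theorem 2.8] then proved (1) for every compactly supported distribution. His theorem is the most general earlier result known to us.

These theorems state no rate. When $\hat\rho(\mathcal M)>0$, define $\Delta_\mu(p)\ge0$ by
$$\rho_{p,\mu}=\hat\rho(\mathcal M)\,e^{-\Delta_\mu(p)/p}.$$
Then (1) says only that $\Delta_\mu(p)=o(p)$. This paper strengthens (1) in three ways.

First, for piecewise uniform distributions on polyhedra of strictly cone-positive matrices, we prove that $\Delta_\mu(p)/\log p$ converges and identify the limit (Theorem 4.1). The limit can fail to exist if strict positivity is replaced by cone invariance (Proposition 4.7).

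Second, every bounded density with bounded support satisfies $\Delta_\mu(p)\ge\frac{n+1}2\log p-O(1)$, and the coefficient is optimal. We also find the sharp analogue of the factor $J^{1/p}$ for uniform distributions on convex sets that leave a cone invariant (Theorem 5.1).

Third, replacing the support by the $L^p$ centroid body, we obtain a formula that is uniform in $\mu$ and requires only a finite $p$th moment (Theorem 6.1).

The proofs borrow several ideas. Reading the exponent of a Laplace integral from a linear program is the Newton polyhedron method [16]. The difficulty here is that the number of variables tends to infinity before $p$ does. We overcome it with a zero-free region for matrix products, in the spirit of Ruelle [14] and Barvinok [2], obtained from Rugh's complex cones [15]. The third result uses a comparison of weak and strong moments of the kind studied by Latała and Nayar [6].

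Sections 2 and 3 collect the tools. Sections 4, 5 and 6 prove the three results in turn.

## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\rho(\cdot)$ for spectral radius. For a real random variable $X$ let $\|X\|_p=(E|X|^p)^{1/p}$. The parameter $p\ge1$ is real, except in Kronecker powers $A^{\otimes p}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $p$.

### 2.1. Proper Cones

A cone $K\subset\mathbb R^n$ is *proper* if it is closed, convex and pointed and has nonempty interior. Its dual $K^*=\{y:y^\top x\ge0\text{ for all }x\in K\}$ is then proper too. We write $P\ge^K0$ if $PK\subset K$. We call $P$ *$K$-positive* if $y^\top Px>0$ for all nonzero $x\in K$ and $y\in K^*$. In that case $P^\top$ maps $K^*\setminus\{0\}$ into $\operatorname{int}K^*$.

Given $K$, fix $x_*\in\operatorname{int}K$ and $y_*\in\operatorname{int}K^*$. Then
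$$y_*^\top Px_*\ge c\|P\|\qquad(P\ge^K0). \tag{2}$$
Indeed, for some $\delta>0$ and all unit vectors $x,y$ we have $(y_*\pm\delta y)^\top P(x_*\mp\delta x)\ge0$. Adding the two inequalities gives (2).

**Lemma 2.1.** *Let $\mathcal M$ be a compact set of $K$-positive matrices. There is $\delta_0>0$ such that*
$$y^\top(M_k+D_k)\cdots(M_1+D_1)x\ne0$$
*for all $k\ge1$, all $M_j\in\mathcal M$, all complex matrices $D_j$ with $\|D_j\|\le\delta_0$, and all nonzero $x\in K$, $y\in K^*$.*

*Proof.* For $w\in\mathbb C^n$ define a real bilinear form by $\beta_w(u,v)=\operatorname{Re}\bigl((u^\top w)\overline{(v^\top w)}\bigr)$. Following [15], let
$$K_{\mathbb C}=\{w:\beta_w\ge0\text{ on }K^*\times K^*\}.$$
This is a closed cone containing $K$.

If $w\in K_{\mathbb C}$ is nonzero, then $\beta_w>0$ on $\operatorname{int}K^*\times\operatorname{int}K^*$. To see this, note that a linear functional that is nonnegative on $K^*$ and vanishes at an interior point is zero. If $\beta_w$ vanished at an interior pair, applying this in each variable would give $\beta_w=0$, and hence $w=0$.

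It follows that $\beta_{Mw}(u,v)=\beta_w(M^\top u,M^\top v)>0$ for $M\in\mathcal M$ and unit vectors $w\in K_{\mathbb C}$, $u,v\in K^*$. By compactness, the inequality survives when $M$ is replaced by $M+D$ with $\|D\|\le\delta_0$, for some $\delta_0>0$. Thus $w'=(M+D)w$ lies in $K_{\mathbb C}$, and $|y^\top w'|^2=\beta_{w'}(y,y)>0$. The lemma follows by induction on $k$. ∎

### 2.2. Norms and Dual Norms

For a norm $N$ on $\mathbb R^n$, let $N^*$ be the dual norm, and let $\Omega,\Omega^*$ be the two unit balls.

**Lemma 2.2** ([4]). *There is $b_n$ such that, for every norm $N$ on $\mathbb R^n$ and $0<\epsilon\le1$, there are at most $b_n\epsilon^{-(n-1)/2}$ vectors $y_i\in\Omega^*$ with $N(x)\le(1+\epsilon)\max_i y_i^\top x$ for all $x$.*

This is Dudley's theorem on approximation by circumscribed polytopes, applied after putting $\Omega$ in John's position.

**Lemma 2.3.** *For every norm $N$ on $\mathbb R^n$,*
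$$\int_\Omega\int_{\Omega^*}|u^\top x|^p\,du\,dx\le Cp^{-(n+3)/2}.$$

*Proof.* Let $\xi,\eta$ be independent and uniform on $\Omega,\Omega^*$. The variables $r=N(\xi)$, $r'=N^*(\eta)$ and $\omega=\eta^\top\xi/(rr')$ are independent. The first two have density $nt^{n-1}$ on $[0,1]$, and $\omega\in[-1,1]$ is symmetric. Hence
$$E|\eta^\top\xi|^p\le Cp^{-2}Ee^{-p(1-\omega)}.$$

Put $G(x,u)=\frac12N(x)^2+\frac12N^*(u)^2-u^\top x\ge0$, and use Minty's variable $s=x+u$ [8]. For fixed $s$, the function $x\mapsto G(x,s-x)$ is $\|x\|^2$ plus a convex function. It is therefore at least $\|x-x_s\|^2$, where $x_s$ is its minimizer. Integrating first in $x$ and then in $s\in\Omega+\Omega^*$ gives $Ee^{-pG(\xi,\eta)}\le Cp^{-n/2}$.

On the other hand,
$$G(\xi,\eta)=\tfrac12(r-r')^2+rr'(1-\omega)\le\tfrac12(r-r')^2+(1-\omega),$$
and $Ee^{-p(r-r')^2/2}\ge cp^{-1/2}$. Independence now gives $Ee^{-p(1-\omega)}\le Cp^{-(n-1)/2}$, as required. ∎

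## 3. Joint Spectral Characteristics

From now on $A,A_1,A_2,\dots$ are independent with law $\mu$. We quote the following results.

**Proposition 3.1.** *Let $\mathcal M\subset\mathbb R^{n\times n}$ be compact and nonempty.*

1. *For every $\gamma>\hat\rho(\mathcal M)$ there is a norm $N$ with $N(Mx)\le\gamma N(x)$ for all $M\in\mathcal M$ and all $x$* [13].
2. *If $\mathcal M\neq\{0\}$ has no nontrivial common invariant subspace, then $\hat\rho(\mathcal M)>0$ and one can take $\gamma=\hat\rho(\mathcal M)$* [1, 17].
3. *The function $\hat\rho$ is continuous on nonempty compact sets in the Hausdorff metric* [17].
4. *If $\mathcal M=\operatorname{supp}\mu$ leaves a proper cone invariant and $p$ is an integer, then $\rho_{p,\mu}^p=\rho(E[A^{\otimes p}])$* [10, 12].

By iteration we also have, for any norm $N$,
$$E[N(Ax)^p]\le\gamma N(x)^p\ \text{ for all }x\quad\Longrightarrow\quad\rho_{p,\mu}^p\le\gamma. \tag{3}$$

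The next lemma is a standard tensorization argument.

**Lemma 3.2.** *Let $\mathcal M=\operatorname{supp}\mu$ be bounded. If $\max_{\mathcal M}|\ell|^p\le D\,E|\ell(A)|^p$ for every linear functional $\ell$, then $\hat\rho(\mathcal M)^p\le D\rho_{p,\mu}^p$. If $\mathcal M$ leaves a proper cone invariant, it suffices to consider functionals that are nonnegative on $\mathcal M$.*

*Proof.* Replacing one factor at a time gives
$$|y^\top M_k\cdots M_1x|^p\le D^kE|y^\top A_k\cdots A_1x|^p\qquad(M_j\in\mathcal M).$$
Maximize over unit vectors $x,y$ and over the $M_j$, take $k$th roots, and let $k\to\infty$. In the cone case take $x=x_*$ and $y=y_*$, so that only nonnegative functionals occur, and use (2). ∎

For positive matrices we need a way of measuring products exactly.

**Lemma 3.3.** *A nonempty compact set $\mathcal M$ of $K$-positive matrices has $\hat\rho(\mathcal M)>0$. Suppose $\hat\rho(\mathcal M)=1$. Let $\mathcal Y$ be the closure of the set of vectors $P^\top y_*$, where $P$ is the identity or a product of elements of $\mathcal M$. Put*
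$$\mathcal X=\{x\in K:y^\top x\le1\text{ for all }y\in\mathcal Y\},\qquad \|P\|_\circ=\max_{x\in\mathcal X,\,y\in\mathcal Y}y^\top Px\quad(P\ge^K0).$$
*Then the following hold.*

1. *The sets $\mathcal X,\mathcal Y$ are compact, and $M\mathcal X\subset\mathcal X$, $M^\top\mathcal Y\subset\mathcal Y$ for $M\in\mathcal M$.*
2. *On matrices $P\ge^K0$, the function $\|\cdot\|_\circ$ is submultiplicative and $c\|P\|\le\|P\|_\circ\le C\|P\|$.*
3. *For every $k$ we have $\max_{M_j\in\mathcal M}\|M_k\cdots M_1\|_\circ=1$.*

*Proof.* Fix $M\in\mathcal M$. Positivity gives $M-c\,x_*y_*^\top\ge^K0$ for some $c>0$. Hence, for $P\ge^K0$,
$$y_*^\top(PM)^jPx_*\ge c^j(y_*^\top Px_*)^{j+1},\qquad\text{so}\qquad\rho(PM)\ge c\,y_*^\top Px_*.$$
Taking $P=I$ gives $\hat\rho(\mathcal M)>0$. If $\hat\rho(\mathcal M)=1$, then $\rho(PM)\le1$ for every product $P$, so products are bounded by (2). Thus $\mathcal Y$ is compact. The set $\mathcal X$ is compact because $y_*\in\mathcal Y$. Invariance follows from the definitions.

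Since $\mathcal X$ contains a positive multiple of $x_*$, the comparison in the second statement follows from (2). Submultiplicativity holds because $\|P\|_\circ$ is the least $t\ge0$ with $P\mathcal X\subset t\mathcal X$. The maximum in the third statement is at most $1$ by invariance, and at least $\hat\rho(\mathcal M)^k=1$ by submultiplicativity. ∎

## 4. Second Term of the Limit Formula

Let $\mathcal M=\operatorname{supp}\mu$. We consider two assumptions.

**A₁.** There is a finite family $\mathcal S$ of simplices in $\mathbb R^{n\times n}$ such that $c\lambda\le\mu\le C\lambda$, where $\lambda$ is the average of the uniform distributions on these simplices.

**A₂.** Every matrix in $\mathcal M$ is $K$-positive for one proper cone $K$.

The simplices may have different dimensions, and points are allowed. Let $m$ be the largest dimension. By triangulation, A₁ holds for finite mixtures of atoms and uniform distributions on polytopes.

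To define the coefficient, scale $\mathcal M$ so that $\hat\rho(\mathcal M)=1$, which does not change $\Delta_\mu$. Take $\mathcal X,\mathcal Y$ from Lemma 3.3. A *weighting of length $k$* consists of vectors $x\in\mathcal X$ and $y\in\mathcal Y$, simplices $S_1,\dots,S_k\in\mathcal S$, and numbers $a_j(V)\ge0$ indexed by the vertices $V$ of $S_j$. We require that each $a_j$ vanish at some vertex $V_j^0$, and that for all vertices $V_j$ of $S_j$,
$$y^\top V_k\cdots V_1x<1\quad\Longrightarrow\quad\sum_{j=1}^ka_j(V_j)\ge1. \tag{4}$$
Its *cost* is $\sum_j\sum_Va_j(V)$. Let $\kappa_k$ be the least cost of a weighting of length $k$. Only finitely many systems of constraints occur, so $\kappa_k$ is the minimum of the values of finitely many linear programs.

Our main result is the following.

**Theorem 4.1.** *Assume A₁ and A₂. Then $\kappa=\lim_k\kappa_k/k=\sup_k\kappa_k/k$ exists and lies in $[0,m]$, and as $p\to\infty$,*
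$$(\kappa-o(1))\log p\le\Delta_\mu(p)\le\kappa\log p+O(1).$$
*In particular,*
$$\hat\rho(\mathcal M)=\rho_{p,\mu}\Bigl(1+(\kappa+o(1))\frac{\log p}p\Bigr).$$

Proposition 3.1 turns this into a refinement of the Kronecker power formula of [3, 11].

**Corollary 4.2.** *Under A₁ and A₂,*
$$\rho(E[A^{\otimes p}])=\hat\rho(\mathcal M)^p\,p^{-\kappa+o(1)}.$$

One might expect $\kappa$ to be the codimension, per factor, of the set of extremal sequences. This is false.

**Example 4.3.** Let $\epsilon=1/10$, and let $\mu$ be the law of
$$M(t)=\begin{bmatrix}1&-\epsilon t&-\epsilon t\\ \epsilon t&0&0\\0&\epsilon&0\end{bmatrix}$$
with $t$ uniform on $[0,1]$. These matrices are positive for the Lorentz cone $\Lambda=\{x:x_1\ge(x_2^2+x_3^2)^{1/2}\}$. By (2), the $(1,1)$ entry $s_j$ of $M(t_j)\cdots M(t_1)$ is comparable to the norm of this product. With $s_j=1$ and $t_j=0$ for $j\le0$,
$$s_j=s_{j-1}-\epsilon^2t_jt_{j-1}s_{j-2}-\epsilon^3t_jt_{j-2}s_{j-3}.$$
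Induction gives $1/2\le s_j/s_{j-1}\le1$ and
$$\epsilon^2t_jt_{j-1}\le1-s_j/s_{j-1}\le\tfrac14t_j(t_{j-1}+t_{j-2}).$$
Thus $\hat\rho(\mathcal M)=1$. Restricting to $t_j\le p^{-1/2}$ for all $j$ gives $\rho_{p,\mu}^p\ge\frac12p^{-1/2}$. Using the left inequality for even $j$ gives
$$\rho_{p,\mu}^{2p}\le Ee^{-p\epsilon^2t_1t_2}=O(p^{-1}\log p).$$
Hence $\kappa=1/2$. However, $s_k=1$ exactly when at most one of any three consecutive $t_j$ is nonzero. This set has codimension $2k/3+O(1)$.

### 4.1. Proof

We keep the normalization $\hat\rho(\mathcal M)=1$. Replacing $\mu$ by $\lambda$ changes $\Delta_\mu$ by a bounded amount, so we assume $\mu=\lambda$. Thus $A_j=\sum_Vt_j(V)V$ is obtained by choosing a simplex uniformly from $\mathcal S$ and then choosing its barycentric coordinates $t_j(V)$ uniformly. Both bounds rest on the identity
$$1-y^\top A_k\cdots A_1x=\sum_{V_1,\dots,V_k}\bigl(1-y^\top V_k\cdots V_1x\bigr)\prod_{j=1}^kt_j(V_j). \tag{5}$$
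It holds for any complex coordinates with $\sum_Vt_j(V)=1$. For $x\in\mathcal X$ and $y\in\mathcal Y$, the brackets on the right are nonnegative.

**Lemma 4.4.** *We have $0\le\kappa_k\le mk$ and $\kappa_{k+l}\ge\kappa_k+\kappa_l$.*

*Proof.* By Lemma 3.3 and (5), there are $x\in\mathcal X$, $y\in\mathcal Y$ and vertices with $y^\top V_k^0\cdots V_1^0x=1$. Give these vertices weight $0$ and all others weight $1$. This is a weighting of cost at most $mk$.

Now split a weighting of length $k+l$. Its first $k$ positions form a weighting with $y$ replaced by $(V_{k+l}^0\cdots V_{k+1}^0)^\top y\in\mathcal Y$. Its last $l$ positions form one with $x$ replaced by $V_k^0\cdots V_1^0x\in\mathcal X$. The costs add. ∎

Fekete's lemma now gives the assertions about $\kappa$. We next show that a nearly extremal random product determines a weighting.

**Proposition 4.5.** $\liminf_{p\to\infty}\Delta_\mu(p)/\log p\ge\kappa$.

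*Proof.* Fix $k$ and $0<\theta<1$. Constants in this proof may depend on both. We claim that
$$\sup_{x\in\mathcal X,\,y\in\mathcal Y}E\bigl[(y^\top A_k\cdots A_1x)^p\bigr]\le Cp^{-\theta\kappa_k}. \tag{6}$$
We may condition on the chosen simplices $S_1,\dots,S_k$. By compactness, it suffices to prove the bound near each point $(x_0,y_0)\in\mathcal X\times\mathcal Y$.

Let $\mathcal B$ be the finite set of vertex tuples with $y_0^\top V_k\cdots V_1x_0<1$. Put
$$s_j(V)=\frac{t_j(V)}{\max_Wt_j(W)},\qquad\text{so that}\qquad t_j(V)\le s_j(V)\le(m+1)t_j(V).$$
These numbers are almost surely positive. By (5), there is $c_0>0$ such that, for all $(x,y)\in\mathcal X\times\mathcal Y$ near $(x_0,y_0)$, the variable $F=y^\top A_k\cdots A_1x\in[0,1]$ satisfies
$$1-F\ge c_0\prod_js_j(V_j)\qquad\text{for every }(V_1,\dots,V_k)\in\mathcal B.$$

Suppose that $1-F\le c_0\epsilon$ with $0<\epsilon<1$. Then the numbers $a_j(V)=\log s_j(V)/\log\epsilon$, together with $x_0$, $y_0$ and the $S_j$, form a weighting. Its cost is at least $\kappa_k$, so
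$$T:=\prod_{j,V}t_j(V)\le\prod_{j,V}s_j(V)\le\epsilon^{\kappa_k}.$$
The expectation $E[T^{-\theta}]$ is a product of Dirichlet integrals, and is finite because $\theta<1$. Markov's inequality gives
$$\Pr(1-F\le c_0\epsilon)\le E[T^{-\theta}]\,\epsilon^{\theta\kappa_k}.$$
This also holds trivially for $\epsilon\ge1$. Therefore
$$E[F^p]\le Ee^{-p(1-F)}=\int_0^\infty e^{-s}\Pr(1-F\le s/p)\,ds\le Cp^{-\theta\kappa_k},$$
which proves (6).

Take a $(1/p)$-net $\mathcal G\subset\mathcal X\times\mathcal Y$ with at most $Cp^{2n}$ points. By Lemma 3.3, every $P\ge^K0$ satisfies
$$(1-C/p)\|P\|_\circ\le\max_{(x,y)\in\mathcal G}y^\top Px.$$
For large $p$, submultiplicativity and (6) then give
$$e^{-k\Delta_\mu(p)}=\rho_{p,\mu}^{pk}\le E\|A_k\cdots A_1\|_\circ^p\le Cp^{2n-\theta\kappa_k}.$$
Hence the lower limit is at least $(\theta\kappa_k-2n)/k$. Let $\theta\to1$ and $k\to\infty$. ∎

For the converse, estimating the exponentially many terms of (5) separately would work only when $p$ is large compared with $k$. We need the opposite range, and Lemma 2.1 provides it.

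**Proposition 4.6.** *There is $c>0$ such that $\rho_{p,\mu}^p\ge cp^{-\kappa}$ for all $p\ge2$.*

*Proof.* Take $\delta_0$ from Lemma 2.1. Choose $\delta\in(0,1]$ with $m\delta\le1$ and $m\delta\operatorname{diam}\mathcal M\le\delta_0$. Fix a weighting of length $k$ and cost $\kappa_k$. For $V\ne V_j^0$ put $b_j(V)=\lfloor ka_j(V)\rfloor+1$. Then
$$b_j(V)\ge ka_j(V),\qquad\frac1k\sum_j\sum_{V\ne V_j^0}b_j(V)\le\kappa_k+m. \tag{7}$$
For arbitrary numbers $u_j(V)\in[0,\delta]$, define
$$M_j(z)=V_j^0+\sum_{V\ne V_j^0}u_j(V)z^{b_j(V)}(V-V_j^0),\qquad F(z)=y^\top M_k(z)\cdots M_1(z)x.$$
Expand $1-F(z)$ by (5). By (4) and (7), every nonzero term is divisible by $z^k$. Thus $F(z)=1+O(z^k)$ at the origin, and in particular $x,y\neq0$.

For $|z|\le1$ we have $\|M_j(z)-V_j^0\|\le\delta_0$. So $F$ has no zero in the unit disc, by Lemma 2.1. Also $|F|\le L^k$ there, with $L>1$ depending only on $\mathcal M,\mathcal X,\mathcal Y,\delta_0$.

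Let $h=\log F$ be the branch with $h(0)=0$, and put $H=k\log L$. Then $\operatorname{Re}h\le H$ and $h(z)=O(z^k)$. The function $g=h/(2H-h)$ has modulus at most $1$, so the Schwarz lemma gives $|g(z)|\le|z|^k$. At $z=p^{-1/k}$ we obtain
$$|h(z)|=\frac{2H|g(z)|}{|1+g(z)|}\le\frac{4H}p,\qquad\text{hence}\qquad|F(p^{-1/k})|^p\ge L^{-4k}. \tag{8}$$

Consider the event that each $A_j$ is drawn from $S_j$ and that $t_j(V)\le\delta p^{-b_j(V)/k}$ for all $V\ne V_j^0$. On this event $A_j=M_j(p^{-1/k})$ for suitable $u_j(V)\in[0,\delta]$, so (8) applies.

Given the simplex, the coordinates $(t_j(V))_{V\ne V_j^0}$ have constant density $(\dim S_j)!\ge1$ on the standard simplex. That simplex contains the prescribed box because $m\delta\le1$. By (7), the event has probability at least $(\delta^m/|\mathcal S|)^kp^{-\kappa_k-m}$. Therefore
$$E\|A_k\cdots A_1\|_\circ^p\ge\Bigl(\frac{\delta^m}{|\mathcal S|L^4}\Bigr)^kp^{-\kappa_k-m}.$$
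Take $k$th roots and let $k\to\infty$ with $p$ fixed. ∎

Lemma 4.4 and Propositions 4.5 and 4.6 prove Theorem 4.1.

### 4.2. Failure without Strict Positivity

Cone invariance, which is the hypothesis used in [11], cannot replace A₂.

**Proposition 4.7.** *There is a distribution $\mu$ on $\mathbb R^{6\times6}$ that satisfies A₁, whose support leaves a proper cone invariant and has joint spectral radius $1$, and for which*
$$\liminf_{p\to\infty}\frac{\Delta_\mu(p)}{\log p}\le\frac12,\qquad\limsup_{p\to\infty}\frac{\Delta_\mu(p)}{\log p}\ge1.$$

*Proof.* Let $U_\theta$ be the rotation of $\mathbb R^3$ by $\theta$ about the first axis. Put $u=(1,0)^\top\otimes(1,1,0)^\top$ and $v=\frac12(1,1)^\top\otimes(1,-1,0)^\top$. Define
$$M(t)=\begin{bmatrix}1-t&0\\t&1-t\end{bmatrix}\otimes U_\theta,\qquad B=uv^\top.$$
Let $\mu_\theta$ choose $B$ with probability $1/2$, and otherwise $M(t)$ with $t$ uniform on $[0,1]$. Then A₁ holds and $\Lambda\times\Lambda$ is invariant.

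For $W=M(t_q)\cdots M(t_1)$ with $q\geq0$, let $\phi(W)=\Pr(X\le1)$, where $X$ is a sum of independent Bernoulli variables with means $t_1,\dots,t_q$. Direct multiplication gives
$$\|W\|\le\phi(W),\qquad v^\top Wu=\sin^2(q\theta/2)\,\phi(W). \tag{9}$$
Hence all products are bounded. As $M(0)$ is orthogonal, the joint spectral radius is $1$. Now let $\theta=2\pi a/b$ with $a/b$ in lowest terms.

Suppose $b$ is even, and put $q=b/2$, so that $\sin^2(q\theta/2)=1$. If all $t_j\le1/(q\sqrt p)$, then $\phi(W)\ge1-1/(2p)$ and $BWu=\phi(W)u$. Repeating such blocks gives
$$\rho_{p,\mu_\theta}^{p(q+1)}\ge2^{-q-2}(q\sqrt p)^{-q}.$$
Thus $\rho_{p,\mu_\theta}^p>p^{-1/2}$ for all large $p$.

Suppose $b$ is odd. Then there is $\tau\in(0,1)$ with $\sin^2(q\theta/2)\le\tau^2$ for all $q$. Moreover,
$$\phi(W)\le E\tau^{X-1}=\tau^{-1}\prod_j\bigl(1-(1-\tau)t_j\bigr).$$
By (9), a product of $r$ factors $B$ and any number of factors $M(t_j)$, in any order, has norm at most $\sqrt2\,\tau^{r-3}\prod_j(1-(1-\tau)t_j)$. Therefore
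$$\rho_{p,\mu_\theta}^p\le\frac{\tau^p}2+\frac1{2(1-\tau)(p+1)}=O(1/p).$$

For integer $p$, the number $\rho_{p,\mu_\theta}^p=\rho(E[A^{\otimes p}])$ is continuous in $\theta$. Both families of rational angles are dense. Hence, for each integer $l\ge2$, the two sets
$$\{\theta:\rho_{p,\mu_\theta}^p>p^{-1/2}\text{ for some integer }p\ge l\},\qquad\{\theta:\rho_{p,\mu_\theta}^p<p^{-1+1/l}\text{ for some integer }p\ge l\}$$
are open and dense. By Baire's theorem some $\theta$ lies in all of them, and we take $\mu=\mu_\theta$. ∎

## 5. Optimal Rates for Densities

Without A₁ and A₂ we can still give optimal bounds on the error.

**Theorem 5.1.** *Let $\mathcal M=\operatorname{supp}\mu$ be bounded.*

1. *If $\mu$ has a bounded density on $\mathbb R^{n\times n}$, then $\hat\rho(\mathcal M)>0$ and*
$$\Delta_\mu(p)\ge\frac{n+1}2\log p-O(1).$$
*The uniform distribution on $\{M:\|M\|\le1\}$ attains this bound up to $O(1)$.*

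2. *Suppose $\mathcal M$ is convex of dimension $m\ge1$, and $\mu$ is at least $\alpha>0$ times the uniform distribution on $\mathcal M$. Then, for all $p\geq1$,*
$$\hat\rho(\mathcal M)^p\le\frac{2^m}\alpha\binom{p+m}m\rho_{p,\mu}^p.$$

3. *If $\mu$ is uniform on a convex set of dimension $m\geq1$ that leaves a proper cone invariant, then*
$$\rho_{p,\mu}\le\hat\rho(\mathcal M)\le\binom{p+m}m^{1/p}\rho_{p,\mu}.$$
*The constant is optimal for every $p\ge1$ and $1\le m\le n^2$.*

In particular, a density bounded above and below on a convex body satisfies
$$\frac{n+1}2\log p-O(1)\le\Delta_\mu(p)\le n^2\log p+O(1).$$
The examples in the proof show that both coefficients occur.

### 5.1. Proof

*First statement.* The set $\mathcal M$ has positive Lebesgue measure, so it has no nontrivial common invariant subspace. By Proposition 3.1 we may scale it so that $\hat\rho(\mathcal M)=1$, and choose a norm $N$ with
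$$\mathcal M\subset\mathcal U:=\{M:N(Mx)\le N(x)\text{ for all }x\}.$$
Put $\psi(x)=\int_{\Omega^*}|u^\top x|^p\,du$, which is the $p$th power of a norm. By (3), it suffices to prove
$$E\psi(Ax)\le Cp^{-(n+1)/2}\psi(x)\qquad\text{whenever }N(x)=1. \tag{10}$$
Let $s_x(r)$ be the $(n-1)$-dimensional volume of $\{u\in\Omega^*:u^\top x=r\}$, with counting measure if $n=1$. Then
$$\psi(x)=\|x\|^{-1}\int_{-1}^1|r|^ps_x(r)\,dr.$$

Describe a matrix $M$ by $z=Mx$ and its restriction $M'$ to $x^\perp$, so that $dM=\|x\|^{-n}\,dz\,dM'$. Given $z\ne0$, choose $y$ with $N^*(y)=1$ and $y^\top z=N(z)$. If $M\in\mathcal U$, then $M^\top y\in\Omega^*$ and $(M^\top y)^\top x=N(z)$. Thus $M'^\top y$ is confined to a set of volume $s_x(N(z))$, while the remaining coordinates of $M'$ are bounded. Since $\|x\|$ and $\|y\|$ are bounded above and below, the admissible $M'$ have measure at most $Cs_x(N(z))$.

The density of $\mu$ is bounded, and $\int_{r\Omega}\psi=r^{n+p}\int_\Omega\psi$. Hence
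$$\begin{aligned}E\psi(Ax)&\le C\int_\Omega\psi(z)s_x(N(z))\,dz\\&=C(n+p)\Bigl(\int_\Omega\psi\Bigr)\int_0^1r^{n+p-1}s_x(r)\,dr\\&\le Cp\Bigl(\int_\Omega\psi\Bigr)\psi(x).\end{aligned}$$
Lemma 2.3 now gives (10).

For the uniform distribution on $\{M:\|M\|\le1\}$ the joint spectral radius is $1$. Orthogonal invariance gives $\rho_{p,\mu}^p=E\|z\|^p$, where $z$ is the first column of $A$. The other columns form a matrix $M'$, constrained by positive semidefiniteness of $I-zz^\top-M'M'^\top$. So the density of $z$ on the unit ball is proportional to
$$\det(I-zz^\top)^{(n-1)/2}=(1-\|z\|^2)^{(n-1)/2}.$$
Thus $\|z\|^2$ has the beta distribution with parameters $n/2$ and $(n+1)/2$, and $E\|z\|^p$ has exact order $p^{-(n+1)/2}$.

*Second and third statements.* Let $\ell$ be a linear functional, normalized so that $\max_{\mathcal M}|\ell|=\ell(M_0)=1$. For $0\le s\le1$, the set $M_0+s(\mathcal M-M_0)\subset\mathcal M$ has uniform measure $s^m$. On it $\ell\ge1-2s$, and $\ell\ge1-s$ if $\ell$ is nonnegative on $\mathcal M$. Hence $\mu(\ell\ge t)\ge\alpha2^{-m}(1-t)^m$ for $0\le t\le1$, and the factor $2^{-m}$ can be dropped in the nonnegative case. Since
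$$\int_0^1pt^{p-1}(1-t)^m\,dt=\binom{p+m}m^{-1},$$
both upper bounds on $\hat\rho(\mathcal M)$ follow from Lemma 3.2. The bound $\rho_{p,\mu}\le\hat\rho(\mathcal M)$ is immediate from the definitions.

For optimality, let $0<\epsilon<1$. Take the uniform distribution on the simplex whose vertices are $e_1e_1^\top$, the zero matrix, and $m-1$ of the matrices $\epsilon e_ie_j^\top$ with $(i,j)\ne(1,1)$. This simplex leaves $\mathbb R_+^n$ invariant and has joint spectral radius $1$. If $t_0$ is the barycentric coordinate of $e_1e_1^\top$, then $\|A\|\le\epsilon+(1-\epsilon)t_0$. Thus $\Pr(\|A\|\ge t)\le(1-t)^m/(1-\epsilon)^m$ for $0\le t\le1$, and
$$\rho_{p,\mu}^p\le E\|A\|^p\le(1-\epsilon)^{-m}\binom{p+m}m^{-1}.$$
Letting $\epsilon\to0$ proves optimality. For fixed $\epsilon$, this example has $\Delta_\mu(p)=m\log p+O(1)$. ∎

## 6. A Limit Formula Uniform in the Distribution

The convergence in (1) is not uniform in $\mu$, because an atom of arbitrarily small mass can change the joint spectral radius of the support. We therefore replace the support by the $L^p$ centroid body [7],
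$$Z_p(A)=\{E[gA]:\|g\|_{p'}\le1\},\qquad\frac1p+\frac1{p'}=1,$$
where $g$ ranges over real random variables. If $E\|A\|^p<\infty$, this set is compact and convex, and duality gives
$$\max_{M\in Z_p(A)}\ell(M)=\|\ell(A)\|_p \tag{11}$$
for every linear functional $\ell$. In particular it depends only on $\mu$. By Hölder's inequality, the Hausdorff distance satisfies
$$d_H\bigl(Z_p(A),Z_p(A')\bigr)\le(E\|A-A'\|^p)^{1/p}. \tag{12}$$

**Theorem 6.1.** *There is $C_n$, depending only on $n$, such that for every $p\ge1$ and every distribution on $\mathbb R^{n\times n}$ with finite $p$th moment,*
$$\hat\rho(Z_p(A))\le\rho_{p,\mu}\le\bigl(C_np^{(n-1)/2}\bigr)^{1/p}\hat\rho(Z_p(A)).$$
*The exponent $(n-1)/2$ cannot be decreased.*

*Proof.* Elements of $Z_p(A)$ can be written as $M_j=E[g_j(A)A]$ with $\|g_j(A)\|_{p'}\le1$. Independence gives
$$M_k\cdots M_1=E\Bigl[\Bigl(\prod_jg_j(A_j)\Bigr)A_k\cdots A_1\Bigr].$$
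By Hölder's inequality, $\|M_k\cdots M_1\|^p\le E\|A_k\cdots A_1\|^p$. This proves the first inequality.

Let $\gamma>\hat\rho(Z_p(A))$, and choose a norm $N$ with $N(Mx)\le\gamma N(x)$ for $M\in Z_p(A)$. By (11), $\|y^\top Ax\|_p\le\gamma N(x)$ for $y\in\Omega^*$. Lemma 2.2 with $\epsilon=1/p$ gives
$$E[N(Ax)^p]\le(1+1/p)^p\sum_iE|y_i^\top Ax|^p\le e\,b_np^{(n-1)/2}\gamma^pN(x)^p.$$
The second inequality follows from (3) on letting $\gamma$ decrease to $\hat\rho(Z_p(A))$.

For optimality take $A=\xi\eta^\top$, with $\xi,\eta$ independent and uniform on the unit sphere. Then $\rho_{p,\mu}=\|\xi_1\|_p$. By (11), every element of $Z_p(A)$ has norm at most $\|\xi_1\|_p^2$. Therefore
$$\Bigl(\frac{\rho_{p,\mu}}{\hat\rho(Z_p(A))}\Bigr)^p\ge\frac1{E|\xi_1|^p}=\frac{\sqrt\pi\,\Gamma(\frac{n+p}2)}{\Gamma(\frac n2)\Gamma(\frac{p+1}2)}\ge cp^{(n-1)/2}.\qquad∎$$

The theorem yields limit formulas for unbounded supports.

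**Corollary 6.2.**

1. *If all moments of $\mu$ are finite, then, with values in $[0,\infty]$,*
$$\lim_{p\to\infty}\rho_{p,\mu}=\sup\{\hat\rho(\mathcal N):\mathcal N\subset\operatorname{supp}\mu\text{ nonempty and bounded}\}.$$

2. *If $A=M_0+\sum_{i=1}^rg_iM_i$ with independent standard Gaussian variables $g_i$, then*
$$\lim_{p\to\infty}\sqrt{e/p}\;\rho_{p,\mu}=\hat\rho(\mathcal E),\qquad\mathcal E=\Bigl\{\sum_{i=1}^ru_iM_i:\|u\|\le1\Bigr\}.$$

*Proof.* For the first statement, let $s$ be the supremum, and let $\mu_R$ be the law of $A^R=A\,\mathbf 1\{\|A\|<R\}$. Clearly $\rho_{p,\mu}\ge\rho_{p,\mu_R}$. Every bounded subset of $\operatorname{supp}\mu$ lies in $\operatorname{supp}\mu_R$ for large $R$. So (1), in Morris's form, gives $\liminf_p\rho_{p,\mu}\ge s$.

Conversely, $\hat\rho(Z_p(A^R))\le\rho_{p,\mu_R}\le s$. Letting $R\to\infty$, and using (12) and the continuity of $\hat\rho$, gives $\hat\rho(Z_p(A))\le s$. Theorem 6.1 then gives $\limsup_p\rho_{p,\mu}\le s$.

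For the second statement, (11) shows that $Z_p(A-M_0)=\|g_1\|_p\,\mathcal E$. Stirling's formula gives $\|g_1\|_p\sim\sqrt{p/e}$. By (12), the sets $\sqrt{e/p}\,Z_p(A)$ converge to $\mathcal E$. Apply Theorem 6.1 and the continuity of $\hat\rho$. ∎

## 7. Conclusion and Discussion

Under A₁ and A₂ we have determined the second term of the limit formula. We have also given optimal bounds on the error for densities on convex bodies, and a uniform formula that allows unbounded supports. In the setting of Theorem 4.1 with $\kappa>0$, the least Kronecker power that approximates the joint spectral radius with relative error $\epsilon$ is asymptotic to $\kappa\epsilon^{-1}\log(1/\epsilon)$. For finite sets $O(1/\epsilon)$ suffices, and Theorem 5.1 shows that the extra logarithm is unavoidable for every bounded density with bounded support.

The formula for $\kappa$ involves the exactly extremal products of vertices, and we do not claim that it gives an algorithm. We also leave open whether $\kappa$ can be irrational.
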